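# A product-limit estimator for the peak of an interrupted Markov curve, with application to relative error regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the response is the peak of a curve whose recording stops early, the running maximum is sometimes treated as a right-censored value. We ask when this is valid and what should replace it. We consider time-homogeneous strong Markov curves that start at a common lowest level, have no upward jumps and have a continuously distributed peak. Recording ends at an arbitrary unknown stopping time. The Kaplan–Meier estimator is then biased upward in general. One more number, the last reading, identifies the law of the peak at every level that the records can reach, and leads to an explicit product-limit estimator. For independent and identically distributed records, we prove a Dvoretzky–Kiefer–Wolfowitz type inequality with explicit constants and the optimal exponent. We also prove asymptotic normality with a Greenwood formula, and efficiency when the recorded maximum has no atoms. Under smoothness, mixing and follow-up conditions, a kernel version estimates the relative error regression on a functional covariate at the rate known for independent censoring.

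**Keywords:** α-mixing data · Confidence band · Informative censoring · Mean square relative error · Product-limit estimator · Running maximum.

**Mathematics Subject Classification:** Primary 62N02 · Secondary 62G20.

## 1. Introduction

Relative error regression predicts a positive response by the ratio of its first two conditional inverse moments (Park and Stefanski, 1998). Demongeot et al. (2016) studied it for functional covariates. Fetitah et al. (2021) treated α-mixing data with independently censored responses by means of Kaplan–Meier (KM) weights, and Boucetta et al. (2023) considered left truncation together with censoring.

The application in Fetitah et al. (2021) involves an unusual kind of censoring; see also Chaouch and Khardani (2015). The response is the peak of a daily load curve. On some days the recording is interrupted, and the largest load seen so far serves as the censoring variable. This variable is a function of the same curve as the response. Moreover, the peak may already have passed, whereas the KM estimator moves all the mass of a censored observation to the right. Is there a product-limit estimator suited to peaks censored in this way?

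The closest statistical work concerns accumulated medical costs. Lin et al. (1997) showed that censoring in time induces informative censoring on the cost scale. The standard remedy is inverse probability weighting in time (Robins and Rotnitzky, 1992; Bang and Tsiatis, 2000). It needs an estimate of the interruption mechanism, and every curve must have a positive chance of being recorded in full. Malani (1995) modified the redistribution algorithm of Efron (1967) by using markers. Pooling pieces of Markov trajectories also underlies multilevel splitting (Cérou and Guyader, 2007) and temporal-difference survival methods (Maystre and Russo, 2022).

In probability, Azéma and Yor (1979) and Rogers (1993) related the final value of a stopped martingale to its maximum. Our estimating equation is their relation, with the scale function regarded as the unknown.

We answer the question for Markov curves that start at their lowest level and have no upward jumps. This assumption on the curve replaces assumptions on the interruption, which may be any stopping time, including a fixed deadline. The estimator uses two numbers per curve and has no tuning parameter. To our knowledge it is new.

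Ordinary censoring is a special case. There, Bitouzé et al. (1999) bounded the tail of the weighted KM error by $2.5e^{-2\lambda^2+C\lambda}$, with an unspecified constant $C$ and the unknown censoring survival function as weight. In our larger model we obtain $24\lambda^2e^{-2\lambda^2}$ with an observable weight, and hence a computable confidence band at every sample size.

Section 2 introduces the model and the estimator, Section 3 states the results, and Section 4 gives two examples. All proofs are in the Appendix.

## 2. Model

### 2.1 Background

Fix a base level $y_0\ge0$. A *record* is a pair $(M,Z)$, where $M\in[y_0,\infty)$ is the largest value seen. For an interrupted record, $Z\in[y_0,M]$ is the last reading and $\delta=0$. For a complete record, we write $Z=\partial$ and $\delta=1$. Let $Y\in[M,\infty]$ be the peak. For $b\ge y_0$, put $S(b)=\mathbb P(Y\ge b)$, $H(b)=\mathbb P(M\ge b)$ and

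$$\pi_b=\mathbb 1_{\{M\ge b\}}+\frac{S(b)}{S(Z)}\,\mathbb 1_{\{M<b,\ \delta=0\}},\tag{1}$$

where the ratio is zero if $S(b)=0$. Our structural assumption is the following.

**(A)** $S$ is continuous, and $\mathbb P(Y\ge b\mid M,Z)=\pi_b$ for every $b$.

Independent censoring of a continuous lifetime satisfies (A), with $Z=M$ for censored observations. So do interrupted Markov curves.

**Proposition 2.1** Let $E$ be a càdlàg, time-homogeneous strong Markov process on $[y_0,\infty)$, relative to a filtration satisfying the usual conditions. Suppose that it starts at $y_0$, has no upward jumps and is killed at a time $\zeta\le\infty$. Suppose also that $Y=\sup_{t<\zeta}E(t)$ has a continuous survival function. For any stopping time $\tau\le\infty$, let $M=\sup_{t\le\tau,\,t<\zeta}E(t)$, assumed finite. Let $Z=E(\tau)$ if $\tau<\zeta$, and $Z=\partial$ otherwise. Then (A) holds.

This includes reflected diffusions with unknown drift, volatility and killing rate. Since only levels enter (A), the time axis may be rescaled, for instance onto one day.

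### 2.2 Construction of the estimator

Take records $(M_i,Z_i)$ with positive weights $q_i$ summing to one. Let $m_1<\dots<m_J$ be the distinct values of the $M_i$, and let $\widehat H(b)=\sum_iq_i\mathbb 1_{\{M_i\ge b\}}$. Set $\widehat S(b)=0$ for $b>m_J$, and otherwise

$$\widehat S(b)=\prod_{j:\,m_j<b}\frac{\widehat H(m_{j+1})}{\widehat H(m_{j+1})+N_j},\qquad N_j=\sum_{i:\,M_i=m_j}q_i\widehat\delta_i,\tag{2}$$

where

$$\widehat\delta_i=\begin{cases}1,&\delta_i=1,\\ 1-\widehat S(M_i)/\widehat S(Z_i),&\delta_i=0.\end{cases}$$

Because $Z_i\le M_i$, Equation (2) is computed in one pass through the ordered maxima. An interrupted record counts as a fraction of an event, namely the estimated probability that its peak has passed. If the weights are equal, there are no ties and $Z_i=M_i$ for all interrupted records, then $\widehat S$ is the left-continuous KM estimator on $[y_0,m_J]$.

There is a second description, which applies to any law $Q$ of a record. Fix $b$ with $H_Q(b):=Q(M\ge b)>0$. The *splice* starts at level $z_0=y_0$. From level $z_k$, it draws a record from $Q(\cdot\mid M\ge z_k)$ and proceeds as follows:

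- if $M\ge b$, it stops with a success;
- if $M<b$ and the record is complete, it stops with a failure;
- otherwise, it continues from $z_{k+1}=Z$.

Let $S_Q(b)$ be the probability of success. Lemma A.1 shows that $S_Q=\widehat S$ when $Q$ is the weighted empirical law.

Counting only the draws that are actually made, define the measure

$$w_Q(\mathrm dy)=\sum_{k\ge0}\frac{\mathbb P(z_k\in\mathrm dy)}{H_Q(y)},$$

which depends on $b$, and write $w_Q(y)=w_Q([y_0,y])$. A draw from level $y$ succeeds with probability $H_Q(b)/H_Q(y)\ge H_Q(b)$. Hence the number of draws has finite mean, and

$$1\le w_Q(y)\le w_Q(b)=S_Q(b)/H_Q(b).\tag{3}$$

Finally, let $X$ be a covariate in a semi-metric space $(\mathcal F,d)$, and suppose $y_0>0$. The relative error regression is $r(x)=g_1(x)/g_2(x)$, with $g_l(x)=\mathbb E[Y^{-l}\mid X=x]$. We compute (2) with $q_i$ proportional to $K_i=K(d(x,X_i)/h)$, discarding zero weights, and put

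$$\widehat r(x)=\frac{\widehat g_1(x)}{\widehat g_2(x)},\qquad \widehat g_l(x)=y_0^{-l}-l\int_{y_0}^\infty y^{-l-1}\widehat S(y)\,\mathrm dy.\tag{4}$$

## 3. Assumptions and main results

### 3.1 General context

We first describe what the records identify, with and without the last reading.

**Theorem 3.1** Let $Q$ be the law of a record, and let $H(b)>0$.

(i) Under (A), $S(b)=S_Q(b)$.

(ii) Every $Q$ under which $M$ has no atoms satisfies (A) for a suitable $Y$.

(iii) Suppose that (A) holds and $M$ has no atoms. Let $Q^+$ and $Q^-$ be the laws obtained by replacing $Z$, in interrupted records, by $M$ and by $y_0$ respectively. The KM estimator based on independent copies of $(M,\delta)$ converges almost surely to $S_{Q^+}(b)$, and

$$S_{Q^+}(b)-S(b)=S(b)\,\mathbb E\left[w_{Q^+}(M)\left(\frac1{S(M)}-\frac1{S(Z)}\right)\mathbb 1_{\{M<b,\ \delta=0\}}\right]\ge0.\tag{5}$$

Given only the law of $(M,\delta)$, the bounds $S_{Q^-}(b)\le S(b)\le S_{Q^+}(b)$ are sharp. They differ whenever $\mathbb P(\delta=0,\ M<b,\ S(M)<1)>0$.

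In the setting of (iii), the KM estimator is therefore consistent at $b$ exactly when $S(Z)=S(M)$ for almost every interrupted record with $M<b$. Part (ii) parallels the theorem of Tsiatis (1975): like independent censoring, (A) cannot be refuted from the records alone.

### 3.2 Consistency

The first bound needs no follow-up condition.

**Theorem 3.2** Let the records be independent and identically distributed (IID) and satisfy (A), and let $q_i=1/n$. For every $n\ge1$ and $\lambda\ge1$,

$$\mathbb P\left(\sup_{y_0\le b\le m_J}\sqrt n\,\frac{\widehat H(b)}{\widehat S(b)}\,\big|\widehat S(b)-S(b)\big|>\lambda\right)\le24\lambda^2e^{-2\lambda^2}.$$

Taking $\lambda=2$, the band $\widehat S\pm2\widehat S/(\sqrt n\,\widehat H)$ covers $S$ on the whole observed range with probability at least $0.967$. The constant $2$ in the exponent cannot be increased, because without interruptions the statistic has Kolmogorov's limit law. Under ordinary censoring without ties, $\widehat H/\widehat S$ is the KM estimator of the censoring survival function.

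For the regression problem, fix $x$ and let $\varphi_x(h)=\mathbb P(d(x,X)\le h)$. Below, $c$ and $c'$ are generic positive constants and $x'$ ranges over a neighborhood of $x$.

**(H1)** The sequence $(X_i,M_i,Z_i)$ is stationary and α-mixing, with $\alpha(n)=O(n^{-a})$ for some $a>4$, and
$$\sup_{i\ne j}\mathbb P\big(d(x,X_i)\le h,\ d(x,X_j)\le h\big)=O\big(\varphi_x(h)^{a/(a-1)}\big).$$

**(H2)** We have $y_0>0$ and $g_2(x)>0$. Assumption (A) holds conditionally on $X=x'$, and $\sup_b|S(b|x')-S(b|x)|\le c\,d(x,x')^k$ for some $k>0$.

**(H3)** The kernel satisfies $c\le K\le c'$ on $[0,1]$ and vanishes elsewhere.

**(H4)** We have $h\to0$ and $n\varphi_x(h)\ge n^{4/a+\eta}$ for some $\eta>0$.

**(H5)** For a positive nonincreasing function $\gamma$, we have $H(b|x')\ge\gamma(b)S(b|x')$ for all $b$.

**Theorem 3.3** Assume (H1)–(H5) and put $\rho_n=h^k+\sqrt{\log(n)/(n\varphi_x(h))}$. If $b_n\to\infty$ and $\rho_n/\gamma(b_n)\to0$, then almost surely

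$$|\widehat r(x)-r(x)|=O\left(\frac{\rho_n}{\gamma(b_n)}+\frac1{b_n}\right).$$

In particular, $\widehat r(x)$ is strongly consistent, and its error is $O(\rho_n)$ if $\inf\gamma>0$.

The sequence $b_n$ does not enter the estimator. The condition $\inf\gamma>0$ corresponds to the condition $\bar G(\tau_F)>0$ of Fetitah et al. (2021), and $\rho_n$ is their rate. Our bandwidth condition has $4/a$ where theirs has $4/(a+1)$. Our smoothness condition concerns the conditional law rather than its two inverse moments.

### 3.3 Asymptotic normality

Let $\delta^*=1$ for a complete record and $\delta^*=1-S(M)/S(Z)$ otherwise.

**Theorem 3.4** In the setting of Theorem 3.2, let $Q$ be the law of a record and let $H(b)>0$. Then $\sqrt n(\widehat S(b)-S(b))\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(b))$, where

$$\sigma^2(b)=S(b)^2\,\mathbb E\left[\left(\frac{w_Q(M)\,\delta^*}{S(M)}\right)^2\mathbb 1_{\{M<b\}}\right].\tag{6}$$

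The empirical version of (6) is consistent, and

$$S(b)(1-S(b))\le\sigma^2(b)\le\frac{S(b)}{H(b)}\,S(b)(1-S(b)).\tag{7}$$

If $M$ has no atoms, $\widehat S(b)$ is asymptotically efficient among regular estimators based on the records in the model (A).

Under independent censoring, (6) is the limit in Greenwood's formula and (7) is the familiar pair of bounds for the KM variance. These bounds thus remain true for every stopping rule.

## 4. Examples

### 4.1 Reflected Brownian motion

Let $E$ be a Brownian motion reflected at $y_0=0$ and killed at rate $1/2$, so that $S(b)=1/\cosh b$. Interrupt it at an independent exponential time, chosen so that a record is complete with probability $p$. Then $\delta$ is independent of $M$, and $H(b)=1/\cosh(b/\sqrt p)$.

The KM estimator converges to $H^p$, while discarding the interrupted records gives the limit $H$. With 30% of the records interrupted, these limits at $b=3$ are $0.132$ and $0.055$. The true value, to which $\widehat S(3)$ converges, is $0.099$.

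Now stop every recording at a fixed deadline $t_0>0$ instead. No curve lasting longer than $t_0$ is ever complete, so inverse probability weighting is unavailable. Since $H(b)>0$ for every $b$, Theorem 3.4 still gives the rate $n^{-1/2}$ at each level.

### 4.2 A sawtooth curve

Let the curve grow like $e^t$ from $y_0=1$. At the events of a unit-rate Poisson process, it is killed or reset to $1$ with equal probabilities. Recording stops at the first event.

Here $H(b)=1/b$ and $S(b)=2/(1+b)$, whereas the KM limit is $b^{-1/2}$. The best relative error predictor is $(2\log2-1)/(3-4\log2)\approx1.70$. With equal kernel weights, the KM-weighted estimator of Fetitah et al. (2021) converges to $5/3$ instead. This does not contradict their theorems, which assume independent censoring.

## Conclusions

Under (A), the last reading repairs the product-limit method for interrupted peaks, and no model for the interruption is needed. The main limitation is (A) itself. It need not hold for curves that jump upward, fall below their starting level or have a time-dependent drift, and we do not claim that it holds for the load data of Fetitah et al. (2021). The confidence band and the normal limit are proved only for IID records.

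## Appendix

We write $Qf=\int f\,\mathrm dQ$, and $Q_n$ denotes the empirical law of the records. Note that $S(M)>0$ almost surely, because $M\le Y$.

**Proof of Proposition 2.1** Let $T_b=\inf\{t<\zeta:E(t)\ge b\}$. The events $\{T_b<\infty\}$ and $\{Y\ge b\}$ differ only on the null event $\{Y=b\}$. As there are no upward jumps, $E(T_z)=z$ when $T_z<\infty$. The strong Markov property at $T_z$ gives $S(b)=S(z)\mathbb P_z(T_b<\infty)$ for $z\le b$.

On $\{M<b,\ \tau<\zeta\}$, the same property at $\tau$ shows that $\{T_b<\infty\}$ has conditional probability $\mathbb P_Z(T_b<\infty)=S(b)/S(Z)$. On $\{\tau\ge\zeta\}$ we have $Y=M$, and on $\{M\ge b\}$ we have $Y\ge b$. ∎

**Proof of Theorem 3.1** We use three lemmas, which are proved below.

**Lemma A.1** If $y\le b$ and $H_Q(b)>0$, the splice started at $y$ succeeds with probability $S_Q(b)/S_Q(y)$. For a weighted empirical law, $S_Q$ is given by (2).

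**Lemma A.2** Let $S$ be any nonincreasing function with $S(y_0)=1$ and $S(b)>0$, and define $\pi_y$ by (1). For $y\le b$, put

$$u(y)=S(b)/S(y),\qquad u(\partial)=0,\qquad f_y=(\pi_b-u(y))\mathbb 1_{\{M\ge y\}}.$$

Let $Q'$ be any law with $H_{Q'}(b)>0$, and let $\varepsilon(y)=Q'\pi_y-S(y)$. Then

$$S_{Q'}(b)-S(b)=\int Q'f_y\;w_{Q'}(\mathrm dy),\qquad Q'f_y=\varepsilon(b)-u(y)\varepsilon(y).\tag{8}$$

With $\operatorname{osc}\varepsilon=\sup\varepsilon-\inf\varepsilon$, it follows that

$$H_{Q'}(b)\,|S_{Q'}(b)-S(b)|\le S_{Q'}(b)\operatorname{osc}\varepsilon.\tag{9}$$

Equation (8) plays the role of the Duhamel equation in KM theory (Gill and Johansen, 1990).

**Lemma A.3** Let $H_Q(b)>0$ and let $\phi$ be bounded and measurable. For IID records with law $Q$, we have $\int\phi\,\mathrm dw_{Q_n}\to\int\phi\,\mathrm dw_Q$ almost surely. The same convergence holds along $Q_t=(1+tg)Q$ as $t\to0$, for bounded $g$ with $Qg=0$.

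(i) Under (A), $Q\pi_y=S(y)$ for all $y$, and $S(b)\ge H(b)>0$. Equation (8) gives $Qf_y=0$ and $S_Q(b)=S(b)$.

(ii) Let $m^*=\sup\{b:H(b)>0\}$, and set $S=S_Q$ on $[y_0,m^*)$. By Lemma A.1, $H(b)/H(y)\le S(b)/S(y)\le1$ for $y\le b<m^*$. Thus $S$ is nonincreasing and continuous. If $m^*<\infty$, extend it by the constant $S(m^*-)$.

Conditioning on the first draw of the splice gives $Q\pi_b=S(b)$ for $b<m^*$. Since $M<m^*$ almost surely, bounded convergence extends this to all $b$. Given the record, draw $Y\in[M,\infty]$ with survival function $b\mapsto\pi_b$. Then (A) holds.

(iii) By Lemma A.1, the KM estimator is the splice estimator for a sample from $Q^+$. It converges to $S_{Q^+}(b)$ by (3) and Lemma A.3 with $\phi=1$.

Put $Z^+=M$ and $Z^-=y_0$. Apply (8) with $Q'=Q^\pm$, subtract $Qf_y=0$ and use Fubini's theorem:

$$S_{Q^\pm}(b)-S(b)=\mathbb E\big[w_{Q^\pm}(M)\,(u(Z^\pm)-u(Z))\,\mathbb 1_{\{M<b,\ \delta=0\}}\big].$$

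Since $u$ is nondecreasing, this proves (5) and the two bounds. By (i) and (ii), the laws $Q^\pm$ attain the bounds, and they give $(M,\delta)$ the same law as $Q$ does. Finally, $w_{Q^\pm}\ge1$, so the gap is at least $\mathbb E[(u(M)-u(y_0))\mathbb 1_{\{M<b,\ \delta=0\}}]$. This is positive under the stated condition. ∎

**Proof of Lemma A.1** Let $v(z,b)$ be the probability of success from level $z$, and let $z\le y\le b$. Until a record with $M\ge y$ is drawn, all levels are at most $y$. The first such record therefore has law $Q(\cdot\mid M\ge y)$, as does the first draw of a splice started at $y$. Hence $v(z,b)=v(z,y)v(y,b)$. Taking $z=y_0$ gives the first claim.

For a weighted empirical law, $S_Q=1$ on $[y_0,m_1]$. Let $m_j<b\le m_{j+1}$ and $v=v(m_j,b)$. Conditioning on the first draw gives

$$\widehat H(m_j)\,v=\widehat H(m_{j+1})+v\sum_{i:\,M_i=m_j,\ \delta_i=0}q_i\frac{S_Q(m_j)}{S_Q(Z_i)}.$$

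By induction on $j$, the solution $v$ is the $j$th factor in (2). ∎

**Proof of Lemma A.2** Run the splice under $Q'$. Let $U_k=u(z_k)$ while it is running, $U_k=1$ after a success and $U_k=0$ after a failure. Then $U_0=S(b)$ and $\mathbb EU_\infty=S_{Q'}(b)$. When a draw is made from $z_k$, the value $U_{k+1}$ equals $\pi_b$ evaluated at the drawn record. The conditional mean of $U_{k+1}-U_k$ is therefore $Q'f_{z_k}/H_{Q'}(z_k)$. Summing over $k$ gives the first identity in (8).

On $\{M\ge y\}$ we have $\pi_y=1$, and on $\{M<y\}$ we have $\pi_b=u(y)\pi_y$. Thus $f_y=\pi_b-u(y)\pi_y$. Together with $S(b)=u(y)S(y)$, this gives the second identity.

Since $0\le u\le1$, the number $u(y)\varepsilon(y)$ lies between $\varepsilon(y_0)=0$ and $\varepsilon(y)$. Hence $|Q'f_y|\le\operatorname{osc}\varepsilon$, and (9) follows from (3). ∎

**Proof of Lemma A.3** On bounded measurable functions on $[y_0,b]$, define

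$$P_Q\chi(y)=Q\big[\chi(Z)\mathbb 1_{\{y\le M<b,\ \delta=0\}}\big]/H_Q(y).$$

This operator has norm at most $1-H_Q(b)$. Moreover, $\int\phi\,\mathrm dw_Q=\chi_Q(y_0)$, where $\chi_Q=(I-P_Q)^{-1}(\phi/H_Q)$. For another law $Q'$,

$$\chi_{Q'}-\chi_Q=(I-P_{Q'})^{-1}\big[(P_{Q'}-P_Q)\chi_Q+\phi/H_{Q'}-\phi/H_Q\big].$$

The inverse has norm at most $1/H_{Q'}(b)$. The bracket tends uniformly to zero along $Q_t$. It does so almost surely along $Q_n$, by the Glivenko–Cantelli theorem for a fixed bounded function multiplied by the indicators $\mathbb 1_{\{M\ge y\}}$. ∎

**Proof of Theorem 3.2** Let $F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. Put $D^\pm=\sup_{s\in[0,1]}\pm(F_n(s)-s)$, and let $V_n=D^++D^-$ be Kuiper's statistic.

**Lemma A.4** For $\ell\ge3/4$, we have $\mathbb E(\sqrt nV_n-\ell)_+\le\big(2\ell+\frac1{2\ell}\big)e^{-2\ell^2}$.

Apply (9) with $Q'=Q_n$. The supremum in the theorem is at most $\sqrt n\operatorname{osc}\varepsilon$, where $\varepsilon(y)=Q_n\pi_y-S(y)$.

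Let $S_n$ be the empirical survival function of the unobserved peaks. By (A), $\varepsilon$ is the conditional expectation of $S_n-S$ given the records. Hence

$$\operatorname{osc}\varepsilon\le\mathbb E[\operatorname{osc}(S_n-S)\mid\text{records}].$$

By the quantile transformation, $\operatorname{osc}(S_n-S)$ is stochastically at most $V_n$.

Take $\ell=\lambda-1/(4\lambda)$, so that $\ell\ge3\lambda/4$ and $2\ell^2\ge2\lambda^2-1$. The inequalities of Markov and Jensen, followed by Lemma A.4, give

$$\mathbb P(\sqrt n\operatorname{osc}\varepsilon>\lambda)\le4\lambda\,\mathbb E(\sqrt nV_n-\ell)_+\le\left(8\lambda^2+\tfrac23\right)e^{1-2\lambda^2}\le24\lambda^2e^{-2\lambda^2}.\qquad∎$$

**Proof of Lemma A.4** We use a finite-sample substitute for the double reflection of the Brownian bridge. Let $\Pi$ be a Poisson process of rate $n$, and let $L(s)=\Pi(s)/n-s$. Given $L(1)=0$, the process $L$ on $[0,1]$ has the law of $F_n(s)-s$.

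For nonzero $y$ and $z$, let $A(y,z)$ be the event that $L(1)=0$ and that, during $[0,1]$, $L$ takes the value $y$ and later the value $y+z$. Let $\sigma$ and $\sigma'$ be independent and distributed as the first hitting times of the points $y$ and $z$. Put $p_s(v)=\mathbb P(L(s)=v)$ for $s\ge0$, and $p_s=0$ for $s<0$. By the strong Markov property,

$$\mathbb P(A(y,z))=\mathbb E\,p_{1-\sigma-\sigma'}(-y-z)=\mathbb P(A(z,y)).$$

Let $0<y<t$. The conditioned path starts and ends at zero and has no downward jumps. On $\{D^+>y,\ D^->t-y\}$ it therefore takes both values $y$ and $y-t$, so $A(y,-t)$ or $A(y-t,t)$ occurs. After exchanging the arguments, these events imply $D^-\ge t$ and $D^+\ge t$ respectively. Since $D^+$ and $D^-$ have the same law,

$$\mathbb P(D^+>y,\ D^->t-y)\le2\,\mathbb P(D^+\ge t).$$

Consequently,

$$\mathbb E(V_n-t)_+=\int_{\mathbb R}\mathbb P(D^+>y,\ D^->t-y)\,\mathrm dy\le2t\,\mathbb P(D^+\ge t)+2\int_t^\infty\mathbb P(D^+>y)\,\mathrm dy.$$

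Massart (1990) proved that $\mathbb P(\sqrt nD^+>s)\le e^{-2s^2}$ whenever $e^{-2s^2}\le1/2$. Take $t=\ell/\sqrt n$ and use $\int_\ell^\infty e^{-2s^2}\mathrm ds\le e^{-2\ell^2}/(4\ell)$. ∎

**Proof of Theorem 3.3** The stochastic part is contained in the next lemma.

**Lemma A.5** Assume (H1), (H3) and (H4). Let $\psi_b(M,Z)\in[0,1]$ be nonincreasing in $b$. Then, almost surely,

$$\sup_b\left|\sum_iq_i\psi_b(M_i,Z_i)-\frac{\mathbb E[K_1\psi_b(M_1,Z_1)]}{\mathbb EK_1}\right|=O\left(\sqrt{\frac{\log n}{n\varphi_x(h)}}\right).$$

Write $S=S(\cdot|x)$ and $S'=S(\cdot|x')$. Let $\pi_b$ and $\pi_b'$ be the corresponding functions (1), and let $\mathbb E'$ denote expectation given $X=x'$. The identity $\mathbb E'\pi'_b=S'(b)$ gives

$$\mathbb E'\big[\mathbb 1_{\{M<b,\ \delta=0\}}/S'(Z)\big]\le1$$

when $S'(b)>0$. Monotone convergence extends this to all $b$, since $S'(M)>0$ almost surely. For $z\le b$ with $S'(z)>0$, we also have

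$$\left|\frac{S(b)}{S(z)}-\frac{S'(b)}{S'(z)}\right|\le\frac{2\|S-S'\|_\infty}{S'(z)}.$$

It follows that $|\mathbb E'\pi_b-S(b)|\le3\|S-S'\|_\infty$.

Apply Lemma A.5 to $\pi_b$ and to $\mathbb 1_{\{M\ge b\}}$, and put $\gamma_n=\gamma(b_n)$. By (H2) and (H5), almost surely there are numbers $0<\eta_n=O(\rho_n)$ such that, for large $n$,

$$\sup_b\Big|\sum_iq_i\pi_b(M_i,Z_i)-S(b)\Big|\le\eta_n,\qquad\widehat H(b)\ge\gamma_nS(b)-\eta_n\quad(b\le b_n).$$

Suppose first that $b\le b_n$ and $S(b)\ge6\eta_n/\gamma_n$. Then $\widehat H(b)-2\eta_n\ge\gamma_nS(b)/2$, and (9) yields

$$(\widehat H(b)-2\eta_n)\,|\widehat S(b)-S(b)|\le2\eta_nS(b).$$

Thus $|\widehat S(b)-S(b)|\le4\eta_n/\gamma_n$.

For large $n$, any other $b\le b_n$ lies to the right of a point where $S=6\eta_n/\gamma_n$. By monotonicity, both $S(b)$ and $\widehat S(b)$ are then at most $10\eta_n/\gamma_n$.

Formula (4) with $S$ in place of $\widehat S$ gives $g_l(x)$. Therefore

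$$|\widehat g_l(x)-g_l(x)|\le10y_0^{-l}\eta_n/\gamma_n+b_n^{-l},\qquad l=1,2.$$

The main claim follows because $g_2(x)>0$. For consistency, let $b_n$ grow slowly enough. If $\inf\gamma>0$, take $b_n=1/\rho_n$. ∎

**Proof of Lemma A.5** Write $\varphi=\varphi_x(h)$ and normalize $K\le1$. For a fixed $\psi$ with values in $[0,1]$, let $W_i$ be the centered version of $K_i\psi(M_i,Z_i)$. Its variance is at most $\varphi$. By (H1), the absolute covariance at lag $j$ is at most $c\min(\varphi^{a/(a-1)},j^{-a})$. Splitting the sum at $j=\varphi^{-1/(a-1)}$ gives

$$s_n^2:=\sum_{i,j\le n}|\mathrm{Cov}(W_i,W_j)|\le cn\varphi.$$

For centered variables bounded by one with $\alpha(n)=O(n^{-a})$, the Fuk–Nagaev inequality (Rio, 2000, Chapter 6) states that

$$\mathbb P\Big(\Big|\sum_{i\le n}W_i\Big|\ge4t\Big)\le4\Big(1+\frac{t^2}{\nu s_n^2}\Big)^{-\nu/2}+\frac{cn}\nu\Big(\frac\nu t\Big)^{a+1},\qquad t>0,\ \nu\ge1.$$

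Take $\nu=(\log n)^2$ and $t=C\sqrt{n\varphi\log n}$ with $C$ large. The bound becomes $O(n^{-3}+n(\log n)^{2a}(n\varphi)^{-(a+1)/2})$, uniformly in $\psi$.

By monotonicity, using one-sided limits at jumps, the family $(\psi_b)$ is covered by $O(\sqrt{n\varphi})$ brackets $[\psi^-,\psi^+]$ with $\mathbb E[K_1(\psi^+-\psi^-)]\le\mathbb EK_1/\sqrt{n\varphi}$. The union bound over their endpoints and $\psi=1$ is

$$O\big(n^{-5/2}+n(\log n)^{2a}(n\varphi)^{-a/2}\big),$$

which is summable by (H4). The Borel–Cantelli lemma and $\mathbb EK_1\ge c\varphi$ complete the proof. ∎

**Proof of Theorem 3.4** Write $w=w_Q$ and $\widehat w=w_{Q_n}$, and use the notation of Lemma A.2.

*Linearization.* The family $(\pi_y)_{y\le b}$ is monotone, and $Q(\pi_y-\pi_z)^2\le|S(y)-S(z)|$. It is covered by $O(\epsilon^{-2})$ brackets of $L^2$-size $\epsilon$, so it is a Donsker class (van der Vaart, 1998, Theorem 19.5). By (8) and the continuity of $S$, the process $y\mapsto\sqrt nQ_nf_y$ is bounded in probability and asymptotically equicontinuous on $[y_0,b]$.

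Approximate this process by step functions on a fixed fine partition, and apply Lemma A.3 to the cells. This gives $\int\sqrt nQ_nf_y\,(\widehat w-w)(\mathrm dy)\to0$ in probability. Hence

$$\sqrt n(\widehat S(b)-S(b))=\sqrt nQ_n\xi+o_{\mathbb P}(1),\qquad\xi=\int f_y\,w(\mathrm dy).$$

The function $\xi$ is bounded and centered, so the limit is normal with variance $Q\xi^2$.

*Variance.* Let $\Delta=(u(M)-u(Z))\mathbb 1_{\{M<b\}}$, which equals $S(b)\delta^*\mathbb 1_{\{M<b\}}/S(M)$. Since $u$ is continuous, for $y\le z\le b$ we have

$$f_yf_z=f_z^2+(u(z)-u(y))f_z,\qquad f_z^2=\Delta^2\mathbb 1_{\{M\ge z\}}+2\int_z^bf_v\,\mathrm du(v).$$

All the $f_v$ are centered, so $Q[f_yf_z]=Q[\Delta^2\mathbb 1_{\{M\ge z\}}]$. Integrating in both variables gives $Q\xi^2=Q[w(M)^2\Delta^2]$, which is (6).

Under $Q$, the sequence $U_k$ in the proof of Lemma A.2 is a bounded martingale that starts at $S(b)$ and ends in $\{0,1\}$. Summing the variances of its increments gives

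$$S(b)(1-S(b))=\int Qf_y^2\;w(\mathrm dy)=Q[w(M)\Delta^2].$$

Together with (3), this proves (7).

Lemma A.3 applies to the intervals $[y_0,y]$ and $[y_0,y)$, so monotonicity gives $\widehat w(y)\to w(y)$ uniformly. By Theorem 3.2, $\widehat S\to S$ uniformly on $[y_0,b]$ in probability. As $S(b)>0$, the empirical version of (6) is consistent.

*Efficiency.* Let $g$ be bounded with $Qg=0$. By Theorem 3.1(i) and (ii), for small $t$ the law $Q_t=(1+tg)Q$ belongs to the model and has parameter $S_{Q_t}(b)$. By (8) and Lemma A.3,

$$\frac{S_{Q_t}(b)-S(b)}t=\int Q[gf_y]\;w_{Q_t}(\mathrm dy)\longrightarrow Q[g\xi].$$

Such scores $g$ are dense among the centered functions in $L^2(Q)$, so $\xi$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎
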